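# Resolution from calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any algorithm issuing well-calibrated forecasts of many binary events, without access to data, can be converted into an algorithm that has both calibration and resolution on arbitrary data. The conversion applies to every class of tests, provided calibration is required for certain simple products of its members. It preserves the number of rounds and the circuit size up to polynomial factors, and it uses no unproved assumptions. Two characterizations follow. Decision calibration can be achieved by polynomial-size circuits if and only if such circuits can learn halfspaces on-line in the agnostic sense. With unlimited computation, the number of rounds needed for calibration is, for every Boolean class, its VC dimension up to factors polynomial in the number of events.

## 1 Introduction

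Probability forecasts are calibrated if their errors average out over rounds selected by looking at the forecasts. They have resolution if the same holds for rounds selected by looking at the data. Vovk [1] obtains both properties from one efficient algorithm when the selection rules belong to a reproducing kernel Hilbert space. Calibration is usually regarded as the cheap half of this pair: it can be achieved in complete ignorance [2], and calibrated forecasts can be useless. The combined property, called calibration-cum-resolution in [1] and now often multicalibration [3], contains agnostic learning.

This paper shows that the two problems are equally hard when many events are forecast at once. Theorem 1, our main result, starts from an arbitrary class $\Phi$ of functions and from an algorithm that sees no data and is calibrated for tests built from $\Phi$. It produces a gambling strategy that competes with every member of $\Phi$ on every sequence of data. Defensive forecasting turns this strategy into forecasts with calibration-cum-resolution (Theorem 2).

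The computational consequence concerns forecasts that serve all decision makers with a bounded number of actions [4, 5]. Roth and Shi [5] ask whether the exponential running time of their algorithms can be avoided. Theorem 3 shows that, for circuits, serving all best-responding agents with three actions is equivalent to on-line agnostic learning of halfspaces. The statistical consequence, Theorem 4, is that the generic defensive forecasting bound is essentially optimal for every Boolean class.

The closest earlier work is that of Gopalan, Hu and Rothblum [6], who prove that *auditing* given forecasts is equivalent to agnostic learning. Their reduction chooses the forecasts. Here the forecasts are chosen by the algorithm, which is free to stay away from hard instances. The implication from learning to calibration is known [7, 8, 9]; ours is the converse. The hardness results of [10] and [11] concern, respectively, specially designed tests and deterministic forecasters. The bounds in [12, 13, 14] concern full calibration, where all tests are allowed.

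Our proof combines several familiar devices. Reality traverses a tree, as in the lower bounds of [12, 15, 16]. Examples that are hard to learn serve as an encryption scheme, as in [17], and each node holds secrets about its children, in the spirit of [18]. We finish with a hybrid argument [19] and the minimax argument for circuits found in [20]. The additional ingredient is a test that forces a calibrated forecaster to reproduce the encrypted data in its own forecasts, with a loss that does not compound from level to level.

## 2 From Forecaster to Skeptic

The forecasting protocol for $d$ events and $q$ bits of data is:

> FOR $n=1,\dots,N$:
> Reality announces $x_n\in\{0,1\}^q$.
> Forecaster announces $p_n\in[0,1]^d$.
> Reality announces $y_n\in\{0,1\}^d$.

Forecaster may randomize, and Reality chooses $y_n$ without seeing the current random draw. The case $q=0$ is forecasting *without data*.

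A *cosine* is a function $z\mapsto\cos(\langle\theta,z\rangle+\theta_0)$ on a Boolean cube, with real $\theta,\theta_0$. A product of cosines is an average of cosines.

Let $\Phi$ be any non-empty set of functions $\{0,1\}^r\to[-1,1]$, and let $c$ be the absolute constant of Theorem 1 below. A *$\Phi$-test* is a function on $\{0,1\}^d$ of the form
$$
f(z)=\cos(\langle\theta,z\rangle+\theta_0)\,\phi_1(z_{I_1})\cdots\phi_k(z_{I_k}),\qquad 0\le k\le c,
$$
where $\phi_i\in\Phi$ and each $I_i$ is a list of $r$ coordinates. We extend $f$ to forecasts by $\tilde f(p):=\mathbb E f(Z)$, where $Z$ has independent binary coordinates with mean $p$.

An algorithm without data is *$\epsilon$-calibrated for $\Phi$ in $T$ rounds* if
$$
\Bigl|\mathbb E\sum_{t=1}^T\tilde f(p_t)(y_{t,l}-p_{t,l})\Bigr|\le\epsilon T \tag{1}
$$
for every fixed sequence $y_1,\dots,y_T$, every $\Phi$-test $f$, and every coordinate $l$. This is a weak requirement, since the sequence and the test are fixed before Forecaster's coins are tossed.

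The second protocol describes gambling on data:

> FOR $n=1,\dots,N$:
> Reality announces $x_n\in\{0,1\}^r$.
> Skeptic announces a bet $s_n\in\mathbb R$.
> Reality announces $b_n\in[-1,1]$, a multiple of $2^{-r}$.

A deterministic strategy for Skeptic *dominates $\Phi$ with accuracy $\epsilon$* if, in every play and for every $\phi\in\Phi$,
$$
\Bigl|\sum_{n=1}^N\phi(x_n)b_n\Bigr|\le\sum_{n=1}^N s_nb_n+\epsilon N. \tag{2}
$$

The *size* of a strategy is the number of gates, inputs included, in a Boolean circuit computing all its moves as rational numbers. Thus size is at least the number of rounds. Forecaster's circuit may use random bits. We also require Skeptic's size to be at least $\max|s_n|$.

The basic result is proved in Appendix A.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for all $r\ge c$ and all $\Phi$. Suppose an algorithm $\mathcal A$ for $r^{17}$ events is $r^{-c}$-calibrated for $\Phi$ in $T\le2^r$ rounds. Then Skeptic has a strategy for $N=rT$ rounds that dominates $\Phi$ with accuracy $3/r$ and has $|s_n|\le r^{24}N$. If $\mathcal A$ is a circuit, the size of this strategy is bounded by a fixed polynomial in the size of $\mathcal A$.*

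The members of $\Phi$ need not be efficiently computable, because Skeptic's circuit never evaluates them.

## 3 From Skeptic to Forecaster

The next step is defensive forecasting [21, 1], in the randomized form developed in [8, 9]. We include the proof to keep track of numerical precision.

Forecasts will be multiples of $2^{-\kappa}$. If $q+d(\kappa+1)\le r$, we write a pair $(p,x)$ as an $r$-bit string consisting of the binary digits of $p$, the bits of $x$, and zeros. This gives a meaning to $\phi(p,x)$.

**Theorem 2.** *Suppose Skeptic dominates $\Phi$ in $N$ rounds with accuracy $\epsilon\le1$ and bets bounded by $B\ge1$. Let $2^\kappa\ge B^2/\epsilon^2$ and $q+d(\kappa+1)\le r$. Then some forecasting algorithm ensures, against every strategy for Reality,*
$$
\mathbb E\sum_{l=1}^d\sup_{\phi\in\Phi}\Bigl|\sum_{n=1}^N\phi(p_n,x_n)(y_{n,l}-p_{n,l})\Bigr|\le4d\epsilon N. \tag{3}
$$
*Its size is polynomial in $d$, $B$, $1/\epsilon$ and Skeptic's size.*

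**Proof.** Run $d$ copies of Skeptic. Copy $l$ receives the datum $(p_n,x_n)$ and the payoff $b_n=y_{n,l}-p_{n,l}$. Let $S_n(p)\in\mathbb R^d$ be the bets they would make on round $n$ if the forecast were $p$. By (2), the expression under the expectation in (3) is at most
$$
\sum_n\langle S_n(p_n),y_n-p_n\rangle+d\epsilon N.
$$

Let $\alpha$ be a power of 2 in $[\epsilon/(2B^2),\epsilon/B^2]$, and let $J:=\lceil2B^2/\epsilon^2\rceil$. Starting from $p^1=0$, obtain $p^{j+1}$ by clipping $p^j+\alpha S_n(p^j)$ to the cube and rounding to the grid. For every $y\in\{0,1\}^d$,
$$
\|p^{j+1}-y\|^2\le\|p^j-y\|^2-2\alpha\langle S_n(p^j),y-p^j\rangle+\alpha^2dB^2+2d\,2^{-\kappa}.
$$
Summing over $j$ gives
$$
\frac1J\sum_{j=1}^J\langle S_n(p^j),y-p^j\rangle\le\frac d{2\alpha J}+\frac{\alpha dB^2}2+\frac{d\,2^{-\kappa}}\alpha\le3d\epsilon .
$$
Forecaster draws $p_n$ uniformly from $p^1,\dots,p^J$. ∎

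Combining the two theorems gives the conversion named in the title.

**Corollary 1.** *Let $\mathcal A$ be as in Theorem 1, let $\kappa:=\lceil2\log_2(r^{26}T)\rceil$, and let $q+d(\kappa+1)\le r$. There is an algorithm for $d$ events and $q$ bits of data for which the left-hand side of (3) is at most $12dN/r$, where $N=rT$. Its size is polynomial in that of $\mathcal A$.*

## 4 Halfspaces and decisions

For halfspaces, passing to $\Phi$-tests costs only polynomial factors, and we obtain an equivalence. We identify open and closed halfspaces with their indicator functions.

An *agent* has finitely many actions $a$, each with an affine utility $u_a:[0,1]^d\to[-1,1]$. On round $n$ the agent takes the first action $a_n$ maximizing $u_a(p_n)$. Its *swap regret* is
$$
\sum_a\max_{a'}\sum_{n:a_n=a}\bigl(u_{a'}(y_n)-u_a(y_n)\bigr).
$$
Consider the following tasks, each specified by a loss.

- **(a) Decision calibration.** There are no data. The loss is $\max_{h,l}|\sum_nh(p_n)(y_{n,l}-p_{n,l})|$, over halfspaces $h$.
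- **(b) Three actions.** There are no data. The loss is the supremum of the swap regret over agents with three actions.
- **(c) Binary calibration-cum-resolution.** There are data and $d=1$. The loss is $\max_h|\sum_nh(p_n,x_n)(y_n-p_n)|$, over halfspaces $h$.
- **(d) On-line agnostic learning.** There are data, $d=1$, and $p_n\in\{0,1\}$. The loss is the number of mistakes minus the smallest number of mistakes made by a halfspace of the data.
- **(e$_k$) General calibration-cum-resolution.** There are data. The loss is $\max_{h,l}|\sum_nh(p_n,x_n)(y_{n,l}-p_{n,l})|$, over intersections $h$ of $k$ halfspaces. Here $k\ge1$ is fixed.

Call a task *feasible* if, for all dimensions and all $\epsilon>0$, there are a horizon $N\ge1$ and an algorithm of size polynomial in $d,q,1/\epsilon$ whose expected loss is at most $\epsilon N$ on every fixed sequence.

**Theorem 3.** *If one of the tasks (a), (b), (c), (d), (e$_1$), (e$_2$), … is feasible, then all of them are, and so is (b) with any fixed number of actions. They are then feasible even when Reality reacts to past forecasts.*

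We need two lemmas, proved in Appendix B.

**Lemma 1.** *Suppose an algorithm has expected loss at most $\epsilon T$ in $T$ rounds of task (a) or (b), where $\epsilon\le1$. For every cosine $f$ and every integer $J\ge1$, the left-hand side of (1) is at most $\bigl(d/J+O(d^2J^2\sqrt\epsilon)\bigr)T$.*

**Lemma 2.** *On $\{0,1\}^r$, every halfspace is a linear combination of cosines whose coefficients have absolute sum $O(r^2)$. Every cosine is $3r$ times an average of functions $2h-1$, with $h$ a halfspace.*

**Proof of Theorem 3.** Let (S) be the statement that, for every $r$, a strategy of size $r^{O(1)}$ dominates the cosines on $\{0,1\}^r$ with accuracy $1/r$.

*Either (a) or (b) implies (S).* Take $\Phi$ to be the cosines, so that every $\Phi$-test is an average of cosines. By Lemma 1, there is an algorithm of size $r^{O(1)}$ for $r^{17}$ events that is $r^{-c}$-calibrated for $\Phi$. Its horizon is below $2^r$ for large $r$, so Theorem 1 applies. Replacing $r$ by a large multiple and padding the data with zeros gives (S).

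*(S) implies (e$_k$), also against a reacting Reality.* Apply Theorem 2 with $\kappa=O(\log r)$. A halfspace in $(p,x)$ is a halfspace in the $r'=q+d(\kappa+1)$ bits that encode the pair. By Lemma 2, an intersection of $k$ of them is a combination of cosines with absolute coefficient sum $O(r'^2)^k$. The expected loss is therefore at most $O(r'^2)^k\cdot4dN/r$. This is below $\epsilon N$ for some $r$ polynomial in $d,q,1/\epsilon$.

*The tasks (e$_k$) imply (a), (b) and (c).* Each (e$_k$) contains (a) and (c). For an agent with $k+1$ actions, the set of forecasts leading to action $a$ is an intersection of $k$ halfspaces. On this set $u_{a'}(p)\le u_a(p)$. The linear coefficients of $u_{a'}-u_a$ have absolute sum at most 4. Hence the swap regret is at most $4(k+1)$ times the loss in (e$_k$).

*(c) implies (d).* Predict $g_n:=\mathbb I\{p_n\ge1/2\}$. The excess number of mistakes over a halfspace $h$ is
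$$
\sum_n(g_n-h(x_n))(1-2p_n)-2\sum_n(g_n-h(x_n))(y_n-p_n).
$$
The first sum is non-positive. The second term is at most four times the loss in (c).

*(d) implies (S).* Write labels and predictions as signs. Feed the learner independent random labels with means $b_n$, and let $\bar s_n$ be its expected prediction, a function of $x_1,b_1,\dots,x_n$. For every halfspace $h$,
$$
\sum_n(2h(x_n)-1)b_n\le\sum_n\bar s_nb_n+2\epsilon N.
$$
There are $2^{O(rN)}$ histories. By Hoeffding's inequality, an average of $O(rN/\epsilon^2)$ runs with suitably fixed coins approximates $\bar s_n$ within $\epsilon$ on all of them. By Lemma 2, $3r$ times this average dominates the cosines with accuracy $9r\epsilon$. Take $\epsilon=1/(9r^2)$. ∎

## 5 Informal discussion

### How data get into forecasts

A calibration test sees only the forecast, so it is natural to ask how it can know anything about data.

In our proof the observation consists of blocks that change at different speeds. Each block contains data, together with a description of the next faster block that is masked by the labels of those data. If Forecaster copies a block into the forecast, a test that knows the right members of $\Phi$ can remove the mask. It then learns enough to check that the next block has been copied as well.

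The obligation to copy thus passes from slower blocks to faster ones. The fastest block is new on every round and cannot be copied. Forecaster can escape only by seeing through one of the masks, and this amounts to a profitable bet on a label.

### What the equivalence says

Theorem 3 transfers algorithms. For example, a method for agents with three actions, no data and an oblivious Reality would give a method for agents with ten actions, arbitrary data and a reacting Reality.

It also transfers every obstacle to learning. For example, a parity is a cosine. A strategy as in (S) therefore has expected gain $\Omega(N)$ on parities with a constant noise rate below $1/2$, and expected gain zero on random labels. None of the tasks is feasible if polynomial-size circuits cannot distinguish these two sources.

The results have two limitations. The conversion is non-uniform: Skeptic's circuit contains polynomially many advice bits, whose existence comes from the minimax theorem. Also, the polynomial losses are large, and we have not tried to reduce them.

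## 6 Optimality of defensive forecasting

The usual way to pass a class of tests is to gamble on all of them and defend against the combined gamble. This ignores the fact that Forecaster chooses the points at which the tests are evaluated. The next theorem shows that little can be gained from that freedom.

**Theorem 4.** *Let $r\ge c$, and let $\Phi$ be any class of functions $\{0,1\}^r\to\{0,1\}$ of VC dimension $D\ge1$. Let $T^*$ be the smallest number of rounds in which an algorithm for $r^{17}$ events can be $r^{-c}$-calibrated for $\Phi$. Then*
$$
D/r\le T^*\le D\,r^{O(1)}.
$$

**Proof.** Suppose $rT^*<D$. Since $D\le2^r$, Theorem 1 applies, with $N<D$. Let $x_1,\dots,x_N$ be shattered by $\Phi$, and let the $b_n$ be independent fair signs. Skeptic's expected gain is zero, whereas $\max_\phi|\sum_n\phi(x_n)b_n|\ge N/2$. This contradicts (2), as we may assume $c>6$.

For the upper bound put $\epsilon:=r^{-c}$. Sauer's lemma gives $|\Phi|\le(2^r+1)^D$. Discretizing $\theta,\theta_0$ modulo $2\pi$ therefore gives an $\epsilon/2$-net of the $\Phi$-tests, in the supremum norm, whose cardinality has logarithm at most $D\,r^{O(1)}$.

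Run exponential weights over the $K$ vector fields $\pm\tilde f e_l$, where $f$ is in the net and $e_l$ is a coordinate vector. For payoffs in $[-1,1]$, its regret in $T$ rounds is at most $\sqrt{2T\ln K}$ [22]. Its current mixture $S$ is continuous. By Brouwer's theorem, some $p$ equals the projection of $p+S(p)$ onto the cube, and this $p$ satisfies $\langle S(p),y-p\rangle\le0$ for all $y$. Forecasting it bounds the left-hand side of (1) by $\sqrt{2T\ln K}+\epsilon T/2$. So $T=\lceil8\epsilon^{-2}\ln K\rceil$ suffices. ∎

## Appendix A. Proof of Theorem 1

Throughout, $r$ is sufficiently large, $d=r^{17}$, $N=rT$, and the constants in $O(\cdot)$ are absolute. We may assume that $\Phi$ is closed and symmetric, since this does not affect (1).

For a sequence $\sigma=(x_1,b_1,\dots,x_N,b_N)$ of Reality's moves, let $\phi_\sigma\in\Phi$ maximize $\sum_n\phi(x_n)b_n$, and let $K(\sigma)$ be the maximum. Most of the work goes into finding one good bet against a known distribution.

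**Lemma 3.** *Let $\sigma$ be random with $\mathbb EK(\sigma)\ge2N/r$. There are a round $n$ and a function $W=W(x_1,b_1,\dots,b_{n-1},x_n)$, whose values are multiples of $2^{-r}$ in $[-1,1]$, such that $\mathbb E\,Wb_n\ge r^{-24}$. If $\mathcal A$ is a circuit, $W$ has a circuit whose size is bounded by a fixed polynomial in the size of $\mathcal A$.*

We prove the lemma in six steps.

### Step 1: The code

Fix a prime $Q\in[3r^2,6r^2]$ and set
$$
\eta:=r^{-2},\quad m:=r^{13},\quad M:=r^5,\quad P:=13r+2Q,\quad \ell:=PM(r+1)=O(r^8).
$$
The alphabet is $\Sigma:=\{0,1\}\times\mathbb F_Q$. The first component of a symbol is called its *side*. Given an $m\times\ell$ matrix $G$ over $\mathbb F_Q$, the *codeword* with side $e$, shift $\tau\in\mathbb F_Q$ and content $u\in\mathbb F_Q^\ell$ has the symbol $(e,\tau+(Gu)_i)$ in position $i=1,\dots,m$.

We choose $G$ so that its first row is zero, its next $\ell$ rows form the identity matrix, and distinct codewords agree in at most $\eta m$ positions. To see that this is possible, draw the remaining rows uniformly. Codewords with different sides never agree, nor do distinct codewords with equal contents. Any other two agree in each random row with probability $1/Q\le\eta/3$. Since $\ell+1\le\eta m/3$, Hoeffding's inequality and a union bound over differences show that the probability of failure is at most $Q^{\ell+1}e^{-2\eta^2m/9}<1$.

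We represent a codeword as a binary $m\times\Sigma$ array with one 1 in each row, and write $\mathcal C$ for the set of these arrays. An observation will consist of $r$ such *blocks*, padded with zeros to length $d$.

The *weight* of a function on $\{0,1\}^d$ is the infimum of the absolute coefficient sums in its representations as a combination of $\Phi$-tests. Multiplying by an average of cosines does not increase weight. Each coordinate $z_l=(1-\cos\pi z_l)/2$ is such an average. So is
$$
I_j(z):=\mathbb I\{\text{blocks }1,\dots,j\text{ of }z\text{ belong to }\mathcal C\},\qquad I_0:=1.
$$
Indeed, membership in $\mathcal C$ means that each row sums to 1, all rows have the same sum on side 1, and certain linear congruences modulo $Q$ hold. The equations can be written as congruences modulo a large integer. The indicator of an affine congruence $a(z)\equiv0\pmod k$ is $k^{-1}\sum_{i=1}^k\cos(2\pi i\,a(z)/k)$, and $I_j$ is a product of such indicators.

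Next we make every row of every forecast a probability vector. Divide the row by its sum $\varsigma$, or replace it by the uniform vector if $\varsigma=0$. This moves it by $|\varsigma-1|$ in the $\ell_1$ norm. When the blocks of $y$ are codewords,
$$
(\varsigma-1)^2=-\sum_{l\in\text{row}}(\varsigma-1)(y_l-p_l).
$$
Here $\varsigma-1$ is the extension of a function of weight at most $2Q+1$. So (1), with $\epsilon=r^{-c}$, bounds the expected time average of $(\varsigma-1)^2$ by $(4Q)^2\epsilon$. The whole forecast thus moves by at most $2d\sqrt\epsilon$ on average.

For a test $f$, the expression $\tilde f(p)(y_l-p_l)$ is 3-Lipschitz in the $\ell_1$ norm. From now on $p_t$ denotes the normalized forecast. It satisfies (1), with $7d\,r^{-c/2}$ in place of $\epsilon$, on all sequences made of codewords.

### Step 2: Reality's strategy

Let $\rho_n:=\mathbb E\,\phi_\sigma(x_n)b_n$. Since $\rho_n\le1$ and $\sum_n\rho_n\ge2N/r$, there are $T=N/r$ rounds $n_1<\dots<n_T$ with $\rho_{n_\nu}\ge1/r$.

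Take independent copies of $\sigma$, indexed by triples $(j,k,\mu)$ with $1\le j<r$, $k\le P$ and $\mu\le M$. Write $\phi_{j,k,\mu}$ for the maximizer of a copy. For each copy and each $\nu\le T$, use a fresh uniform random variable to draw a sign $\xi_\nu$ with conditional mean $b_{n_\nu}/(r\rho_{n_\nu})$. Then
$$
\mathbb E\,\xi_\nu\,\phi_\sigma(x_{n_\nu})=1/r. \tag{4}
$$

Consider the complete binary tree of depth $r$. Give each node $v$ a uniform *tag* $a_v\in\mathbb F_Q$ and a uniform *secret row* $i_v\in\{1,\dots,m\}$, all independently. We identify rows with strings of 13 digits in base $r$.

The *message* of an internal node $v$ is a string of $P$ bits. It consists of 13 vectors of length $r$, the indicators of the digits of $i_v$, followed by the indicator vector of the set
$$
\{(0,a_{v0}),\,(1,a_{v1})\}\subseteq\Sigma,
$$
where $v0$ and $v1$ are the left and right children of $v$.

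Let $v$ be the $\nu$th node from the left at depth $j$, where $1\le j<r$ and $\nu\le T$. Let $\pi$ be its message. Its *content* is the string of $\ell$ bits listing, for all $k$ and $\mu$, the pairs
$$
\bigl(x_{n_\nu},\ (2\pi_k-1)\xi_\nu\bigr)\quad\text{taken from copy }(j,k,\mu). \tag{5}
$$
Leaves have content zero.

The *word* of a node is the codeword with its content, with side 0 for a left child and 1 for a right child. The shift is chosen so that the symbol in the parent's secret row has the node's own tag as its second component.

On round $t\le T$, let $v_0,\dots,v_r$ be the path from the root to the $t$th leaf. Reality announces the words of $v_1,\dots,v_r$. The whole sequence is independent of Forecaster's coins.

### Step 3: The test

By Hermite interpolation, fix a polynomial $\psi$ with $\psi(t)=O(|t|^{40})$ near 0 and $\psi(t)=1+O(|t-1|^{40})$ near 1.

We write $z^j$ for block $j$ of $z$. For $1\le j<r$, a block $z^j\in\mathcal C$ is decoded as follows. Its first row gives its side $e$ and shift $\tau$. The entries in column $(e,\tau+1)$ of the next $\ell$ rows form a bit string, which equals the content whenever the content is binary. Parse this string into pairs $(x_{k,\mu},c_{k,\mu})$ as in (5), and set
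$$
\gamma_k:=\psi\Bigl(\frac12+\frac r{2M}\sum_{\mu=1}^Mc_{k,\mu}\,\phi_{j,k,\mu}(x_{k,\mu})\Bigr),\qquad k\le P.
$$
For $j=0$, let $\gamma$ be the message of the root.

Suppose $z^j$ is the word of $v_j$. By (4) and Hoeffding's inequality, the argument of $\psi$ is within $1/r$ of the $k$th message bit, except with probability $2e^{-2r}$. Call a round *good* if this holds for all $j$ and $k$. On a good round, the words of the path are decoded to their messages with error $O(r^{-40})$ in each coordinate.

Split $\gamma$ in the same way as a message, into $\gamma^1,\dots,\gamma^{13}\in\mathbb R^r$ and $\gamma^*\in\mathbb R^\Sigma$. For a row $i$ with digits $i_1,\dots,i_{13}$, define
$$
R_i:=\prod_{a=1}^{13}(\gamma^a_{i_a})^2,\qquad R:=\sum_iR_i,\qquad H:=1+\eta+\frac1\eta\sum_{s\in\Sigma}\bigl(\gamma^*_s(1-\gamma^*_s)\bigr)^2 .
$$
For any block, let
$$
w:=2\eta+\frac{1-4\eta}m\,(\text{sum of its entries on side }0).
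$$

We now define two vector fields on the set where $I_j=1$.

- $U_j(z)$ is supported on block $j+1$. Its entry $(i,s)$ is $R_i\gamma^*_s$ if $s$ has side 1, and $w(z^{j+1})R_i\gamma^*_s$ if $s$ has side 0.
- $V_j(z)$ is supported on block $j$, where it equals $(1+3\eta)(RH+\eta)\,z^j/m$. We put $V_0:=0$.

With $\lambda:=(1-4\eta)/(1+6\eta)$, the test is
$$
F(z):=\sum_{j=0}^{r-1}\lambda^jI_j(z)\bigl(U_j(z)-V_j(z)\bigr).
$$

Every coordinate of $F$ has weight $r^{O(1)}$. To check this, split the $j$th term ($j\ge1$) into $2Q$ parts by multiplying it by each entry of the first row of $z^j$. Within one part, $(e,\tau)$ is fixed, so the bits being read are fixed coordinates of $z$. The part is then $I_j$ times a polynomial of bounded degree in coordinates of $z$ and in functions $\phi(z_I)$, with absolute coefficient sum $r^{O(1)}$. We take $c$ to be at least this degree.

Given Reality's random choices, both $F$ and the observations are fixed. By Step 1, a large enough $c$ ensures
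$$
\frac1T\sum_{t=1}^T\mathbb E\langle\tilde F(p_t),y_t-p_t\rangle\le r^{-15}. \tag{6}
$$

### Step 4: A statistic that does not involve $\Phi$

Fix a round and omit it from the notation. Draw $Z$ with independent coordinates and mean $p$. Put
$$
h_j:=1-\langle y^j,p^j\rangle/m,\qquad \bar h_j:=\min(h_j,\eta),\qquad \bar h_0:=0.
$$
For $1\le j\le r$, let $w_j:=w(p^j)\in[2\eta,1-2\eta]$. Consider the row of $p^j$ that is the secret row of $v_{j-1}$. Let $A_j$ and $B_j$ be the probabilities it gives to the side-0 symbol and the side-1 symbol in the message of $v_{j-1}$. Define
$$
g_j:=\begin{cases}w_j(1-A_j)-B_j&\text{if }v_j\text{ is a left child},\\ 1-B_j-w_jA_j&\text{if }v_j\text{ is a right child}.\end{cases}
$$
Our statistic is
$$
X:=\sum_{j=0}^{r-1}\lambda^jI_j(Z)\,Y_j,\qquad Y_j:=\begin{cases}g_{j+1}-(1+6\eta)\bar h_j&\text{if }j=0\text{ or }Z^j=y^j,\\ \eta&\text{otherwise}.\end{cases}
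$$
It satisfies $|X|\le2r$, and it can be computed without evaluating any member of $\Phi$.

We compare $X$ with the test. Let $G_j$ be $\langle U_j(Z)-V_j(Z),y-p\rangle$ with $w(Z^{j+1})$ replaced by its mean $w_{j+1}$. Because the blocks of $Z$ are independent,
$$
\langle\tilde F(p),y-p\rangle=\mathbb E_Z\sum_j\lambda^jI_j(Z)G_j .
$$

Call a codeword $z$ *far* from $p^j$ if $\langle z,p^j\rangle<(1-\eta)m$. The probability that $Z^j=z$ is at most the product of the $m$ entries of $p^j$ selected by $z$, hence at most $\exp(\langle z,p^j\rangle-m)$. So $Z^j$ is a far codeword with probability at most $2Q^{\ell+1}e^{-\eta m}\le e^{-r}$.

We claim that $G_j\ge Y_j-O(r^{-25})$ whenever the round is good, $I_j(Z)=1$, and $Z^j$ is not far. For $j=0$ we have $G_0=g_1=Y_0$. For $j\ge1$ there are two cases.

*Case $Z^j=y^j$.* Then $h_j=\bar h_j$. If $\gamma$ were exactly the message, we would have $R=1$, $H=1+\eta$, and
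$$
G_j=g_{j+1}-(1+3\eta)(1+2\eta)h_j\ge Y_j.
$$
A block has $O(r^{15})$ entries, so the decoding error changes $G_j$ by $O(r^{-25})$.

*Case $Z^j\ne y^j$.* Now nothing is known about $\gamma$. Let $\delta$ be the largest distance from a coordinate of $\gamma^*$ to $[0,1]$. Then $\delta\le\max_s|\gamma^*_s(1-\gamma^*_s)|$, and therefore
$$
1+2\delta\le1+\eta+\delta^2/\eta\le H.
$$
The entries in row $i$ of $U_j$ lie in $[-\delta R_i,(1+\delta)R_i]$, and the rows of $y$ and $p$ are probability vectors. Hence $U_j$ contributes at least $-RH$ to $G_j$. On the other hand, $\langle Z^j,p^j-y^j\rangle\ge(1-2\eta)m$, because $Z^j$ is not far and agrees with $y^j$ in at most $\eta m$ rows. Thus
$$
G_j\ge-RH+(1+3\eta)(1-2\eta)(RH+\eta)\ge\eta=Y_j .
$$

This proves the claim. The exceptional events have exponentially small probability, and $|G_j|\le r^{O(1)}$ always. So (6) implies that on some round $t$,
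$$
\mathbb EX\le r^{-14}/10. \tag{7}
$$
We fix this round.

### Step 5: Perfect masks make the statistic large

Modify the experiment by replacing the signs $\xi$ used in the contents of $v_1,\dots,v_{r-1}$ with independent fair signs. Recompute the words, the forecasts and $X$. Writing $\mathbb E'$ for expectation in the modified experiment, we show that
$$
\mathbb E'X\ge r^{-14}/5. \tag{8}
$$

The second components of the pairs (5) along the path are now fair signs, independent of all messages. We regard them as primitive random variables. For each child of a path node that has appeared by round $t$, we also regard its shift, rather than its tag, as primitive. Given the other variables, tag and shift determine each other, so these shifts are independent and uniform.

In this description, $y_1,\dots,y_t$ involve neither the secret rows of the path nodes nor the tags of those of their children that are still to appear. Moreover, $y_1,\dots,y_{t-1}$ do not involve the shift of $v_r$.

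Condition on $y_1,\dots,y_t$ and $p=p_t$. The secret row of $v_{j-1}$ is then uniform and independent of $Z$.

- If $v_j$ is a left child, $1-A_j$ has mean $h_j$. The tag of its sibling is uniform, so $B_j$ has mean at most $h_j/Q\le\eta h_j$. Also $w_j\ge2\eta+(1-4\eta)(1-h_j)$.
- If $v_j$ is a right child, $1-B_j$ has mean $h_j$, and $A_j\le1-B_j$. Also $1-w_j\ge2\eta+(1-4\eta)(1-h_j)$.

In both cases the conditional mean of $g_j$ is at least
$$
h_j\bigl(\eta+(1-4\eta)(1-h_j)\bigr)\ge(1-4\eta)\bar h_j .
$$
The last inequality is immediate for $h_j\le\eta$ and for $h_j=1$, and it follows in between by concavity.

Let $\Gamma_j$, for $j<r$, be the conditional probability that $I_j(Z)=1$. Since also $\eta\ge(1-4\eta)\bar h_{j+1}$, the conditional mean of $X$ is at least
$$
\sum_{j=0}^{r-1}\lambda^j\Gamma_j\bigl((1-4\eta)\bar h_{j+1}-(1+6\eta)\bar h_j\bigr).
$$
By the choice of $\lambda$, this equals
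$$
(1-4\eta)\Bigl(\sum_{j=1}^{r-1}\lambda^{j-1}(\Gamma_{j-1}-\Gamma_j)\bar h_j+\lambda^{r-1}\Gamma_{r-1}\bar h_r\Bigr). \tag{9}
$$

Let $\alpha_j$ be the conditional probability that $Z^j=y^j$, and define $\Gamma_r:=\Gamma_{r-1}\alpha_r$. The union bound gives $1-\alpha_j\le\|p^j-y^j\|_1=2mh_j$. As $2m\eta\ge1$, it follows that
$$
0\le\Gamma_{j-1}-\Gamma_j\le1-\alpha_j\le2m\bar h_j,\qquad j=1,\dots,r.
$$
We have $(1-4\eta)\lambda^{r-1}\ge1/2$. By the Cauchy–Schwarz inequality, (9) is therefore at least
$$
\frac1{4m}\sum_{j=1}^r(\Gamma_{j-1}-\Gamma_j)^2\ge\frac{(1-\Gamma_r)^2}{4mr}\ge\frac{(1-\alpha_r)^2}{4r^{14}} .
$$
Finally, the word of the leaf is uniform over $Q$ possibilities and independent of $p_t$, so $\mathbb E'\alpha_r\le1/Q$. Jensen's inequality gives (8).

### Step 6: The bet

The experiments in (7) and (8) differ in $(r-1)PM=O(r^8)$ signs, each belonging to a different copy of $\sigma$. Replace them one at a time. Some replacement changes the mean of $X$ by $\Omega(r^{-22})$.

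Let this replacement concern the sign $\xi_\nu$ of a certain copy, and put $n:=n_\nu$. Let $X^+$ and $X^-$ be the values of $X$ when that sign is forced to be $+1$ and $-1$. Given all other primitive variables, the sign has mean $b_n/(r\rho_n)$ before the replacement and mean zero after it. The absolute change in the mean of $X$ is thus
$$
\frac{|\mathbb E\,(X^+-X^-)b_n|}{2r\rho_n}.
$$
Since $r\rho_n\ge1$, one of the two variables $W:=\pm(X^+-X^-)/(4r)\in[-1,1]$ satisfies $\mathbb E\,Wb_n=\Omega(r^{-23})$.

This $W$ does not look into the future of the chosen copy. By round $t$ the copy has been used only by the first $\nu$ nodes at its depth. So $W$ depends on it only through $x_{n_1},\dots,x_{n_\nu}$ and $b_{n_1},\dots,b_{n_{\nu-1}}$.

The other copies, the tags, the secret rows and all coins are independent of the chosen copy. Fix them at values that preserve the inequality, and round $W$ to a multiple of $2^{-r}$. Then $\mathbb E\,Wb_n\ge r^{-24}$.

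A circuit for $W$ stores the $T r^{O(1)}$ bits needed from the other copies and from the tree, together with the coins of $\mathcal A$. It forms the observations and runs $\mathcal A$ twice. Membership in $\mathcal C$ is checked by linear algebra. Each fixed uniform variable is used only in a threshold comparison with a rational number of polynomial length, so it can be replaced by a threshold of polynomial length. This proves Lemma 3. ∎

### Proof of the theorem

Put $\beta:=r^{-24}$. Consider the finite zero-sum game in which one player chooses a pair $(n,W)$ of the form and size allowed in Lemma 3, and the other chooses $\sigma$. The first player receives
$$
Wb_n-\beta\bigl(K(\sigma)/N-2/r\bigr).
$$
Against any distribution of $\sigma$, the first player can obtain a non-negative expected payoff. If $\mathbb EK(\sigma)<2N/r$, it suffices to take $W=0$. Otherwise Lemma 3 applies, and $K(\sigma)\le N$.

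By the minimax theorem, a single distribution over pairs $(n,W)$ has a non-negative expected payoff against every $\sigma$. There are $2^{O(rN)}$ sequences $\sigma$. By Hoeffding's inequality, there are $J=O(r^3N/\beta^2)$ pairs whose average gain $Wb_n$ is at least $\beta(K(\sigma)/N-3/r)$ for every $\sigma$.

On round $n$, let Skeptic bet $N/(\beta J)$ times the sum of those $W$ that belong to this round. Then $|s_n|\le r^{24}N$ and
$$
\sum_ns_nb_n\ge K(\sigma)-3N/r
$$
in every play, which is (2). The size is polynomial in that of $\mathcal A$. ∎

## Appendix B. Halfspaces and cosines

**Proof of Lemma 1.** We first show that, for every affine $h:[0,1]^d\to[-1,1]$,
$$
\Bigl|\mathbb E\sum_th(p_t)_+\,(y_{t,l}-p_{t,l})\Bigr|\le7\sqrt\epsilon\,T. \tag{10}
$$
In task (a) this follows from $h_+=\int_0^1\mathbb I\{h\ge u\}\,du$.

In task (b), put $\Delta:=\sqrt\epsilon$. For $u\in[-1,2]$, consider the agent with utilities $0$ and $\frac13\bigl(\pm(y_l-u)-\Delta h(y)\bigr)$. Ties aside, it takes the zero action exactly when $|p_l-u|<\Delta h(p)$. On such a round, switching to one of the other actions gains at least $\frac13\bigl(\pm(y_l-p_l)-2\Delta\bigr)$. For a given $p$, these values of $u$ have measure $2\Delta h(p)_+$, and ties involving the zero action have measure zero. Integrating the bound on the swap regret over $u$ gives
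$$
\pm2\Delta\,\mathbb E\sum_th(p_t)_+(y_{t,l}-p_{t,l})-4\Delta^2T\le9\epsilon T,
$$
which implies (10).

Next, for $p\in[0,1]$ and $|\theta|\le\pi$,
$$
1-p+pe^{\mathrm i\theta}=\sum_{k\in\mathbb Z}\Bigl(\frac{\sin(\theta/2+\pi k)}{\theta/2+\pi k}\Bigr)^2e^{\mathrm i(\theta+2\pi k)p},
$$
with $\sin0/0:=1$. After multiplication by $e^{-\mathrm i\theta p}$, this is the Fourier series of the periodization of $(1-|p|)_+e^{-\mathrm i\theta p}$. The coefficients are non-negative and sum to 1, and those with $|k|>J$ sum to at most $1/J$.

Multiply these identities over the $d$ coordinates. It follows that, for a cosine $f$, the extension $\tilde f(p)$ is an average of functions $\cos(\langle\omega,p\rangle+\theta_0)$. All but a fraction $d/J$ of them have $\|\omega\|_1\le\Lambda:=3\pi Jd$.

Each of the latter has the form $g(u)$, where $u=\langle\omega,p\rangle/\Lambda\in[-1,1]$, $|g'|\le\Lambda$ and $|g''|\le\Lambda^2$. It remains to apply (10) to the terms of
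$$
g(u)=g(-1)+g'(-1)(u+1)_++\int_{-1}^1g''(v)(u-v)_+\,dv. \qquad ∎
$$

**Proof of Lemma 2.** Every halfspace on $\{0,1\}^r$ can be written with integer coefficients and threshold of magnitude $2^{O(r\log r)}$ [23]. It is therefore the indicator that an integer linear form lies in an interval of $\mathbb Z/k\mathbb Z$, where $\ln k=O(r^2)$. The $j$th Fourier coefficient of an interval, for $0<j<k$, has modulus at most $1/(2\min(j,k-j))$. All the coefficients together thus have absolute sum at most $2+\ln k$. Taking real parts proves the first claim.

For the second, take $\theta\in[-\pi,\pi]^r$. Then $u=\langle\theta,x\rangle$ ranges in an interval $[u_0,u_1]$ of length at most $\pi r$. For $g(u)=\cos(u+\theta_0)$,
$$
g(u)=\frac{g(u_0)+g(u_1)}2+\frac12\int_{u_0}^{u_1}g'(v)\operatorname{sign}(u-v)\,dv .
$$
The total mass of the coefficients is at most $1+\pi r/2\le3r$. The functions $2h-1$ include the constants $\pm1$ and are closed under negation, which proves the claim. ∎

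## References

1. V. Vovk. Non-asymptotic calibration and resolution. *Theoretical Computer Science*, 2007. arXiv:cs/0506004.
2. D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
3. Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
4. S. Zhao, M. Kim, R. Sahoo, T. Ma and S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. NeurIPS 2021.
5. A. Roth and M. Shi. Forecasting for swap regret for all downstream agents. arXiv:2402.08753.
6. P. Gopalan, L. Hu and G. Rothblum. On computationally efficient multi-class calibration. arXiv:2402.07821.
7. S. Garg, C. Jung, O. Reingold and A. Roth. Oracle efficient online multicalibration and omniprediction. SODA 2024.
8. G. Noarov, R. Ramalingam, A. Roth and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651.
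9. G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.
10. L. Fortnow and R. Vohra. The complexity of forecast testing. *Econometrica*, 2009.
11. E. Hazan and S. Kakade. (Weak) calibration is computationally hard. COLT 2012.
12. B. Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096.
13. M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.
14. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.
15. Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. STOC 2024.
16. B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC 2024.
17. M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 1994.
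18. O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *Journal of the ACM*, 1986.
19. A. Yao. Theory and applications of trapdoor functions. FOCS 1982.
20. R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
21. V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS 2005.
22. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
23. S. Muroga, I. Toda and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 1961.
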